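# Nearly Tight Bounds for Recovering Sparse Clique Covers under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of a graph into $k$ cliques is $c$-sparse if every vertex is adjacent to at most a $c$ fraction of each clique other than its own. Hou, Soh and Varvitsiotis proved that the Lovász theta function recovers such a partition when $c\lesssim 1/k^2$ and the cliques have comparable sizes. We ask how far any algorithm can improve this condition. Assuming the randomized Exponential Time Hypothesis, we rule out recovery in time $2^{o(ck)}N^{O(1)}$ on $N$-vertex graphs, for every nonincreasing, efficiently computable $c=c(k)$ with $ck/\log k\to\infty$. This holds even if the cliques have equal size, the cover is unique, and $\vartheta(G)=k$. For $1/k\le c\le 1/4$ and arbitrary clique sizes, we give a randomized algorithm whose exponent matches up to a factor polylogarithmic in $ck$. Under the hypothesis, the threshold for polynomial-time recovery is therefore $(\log k)/k$, up to a factor $(\log\log k)^2$. We also prove that, for fixed $ck$ and large $k$, a graph has at most $2^{ck}$ such covers with cliques of equal size. This bound is attained when $ck$ is an integer dividing $k$.

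*Keywords*: clique cover, graph coloring, Lovász theta function, Exponential Time Hypothesis, beyond worst-case analysis

## 1 Introduction

A *clique cover* of a graph $G=(V,E)$ is a partition of $V$ into cliques, or equivalently a proper coloring of the complement. Minimum clique covers are NP-hard to find, but a cover may become easy to find when few edges join its cliques. Hou, Soh and Varvitsiotis [9] introduced a deterministic condition of this kind. This paper addresses the following question: *how far can their condition be relaxed before every efficient algorithm fails?*

**Sparse clique covers.** Write $N=|V|$ and let $0<c<1$. A nonempty clique $X$ is *$c$-sparse* if each vertex outside $X$ has at most $c|X|$ neighbors in $X$. A cover is $c$-sparse if all its cliques are; this is the $c$-SCC property of [9]. We omit $c$ when it is clear.

A sparse clique is maximal. So if $X\ne Y$ are sparse cliques, each has a vertex outside the other, and that vertex is adjacent to all of $X\cap Y$. Hence

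$$|X\cap Y|\le c\min\{|X|,|Y|\}. \tag{1}$$

**Lovász theta function.** With $J$ the all-ones matrix and $A$ ranging over symmetric matrices,

$$\vartheta(G)=\min\{t:\ tI+A-J\succeq0,\ \ A_{ii}=0,\ \ A_{ij}=0\text{ for }ij\notin E\}. \tag{P}$$

This value lies between the independence number $\alpha(G)$ and the clique cover number [14]. A cover $C_1,\dots,C_k$ gives the feasible point $t=k$, $A=k\sum_l\mathbf 1_{C_l}\mathbf 1_{C_l}^T-kI$. We say that (P) *recovers* the cover if this point is its only optimum. By [9, Result 2], (P) recovers a $c$-sparse cover whenever

$$c<\min\Big\{\frac14\Big(\frac{\min_l 1/|C_l|}{\sum_l 1/|C_l|}\Big)^2,\ \frac1{100}\Big\}. \tag{2}$$

The first term is $1/(4k^2)$ for equal sizes and is smaller otherwise.

**Related work.** When the edges between large cliques are random, semidefinite programs tolerate much more noise than (2) allows [1, 5]. The average-case complexity of such models is studied in [12]. Our results concern adversarial edges.

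Sparse cliques are the $(1,c)$-clusters of Mishra, Schreiber, Stanton and Tarjan [16]. Arora, Ge, Sachdeva and Schoenebeck [2] and Balcan, Borgs, Braverman, Chayes and Teng [3] find such communities by sampling. Rubinstein [19] shows that, for constant $c$, finding one takes quasi-polynomial time under ETH. These papers seek individual, possibly overlapping communities. Our problem has the further difficulty of choosing among them a partition of $V$.

Partitioning a graph into cliques of a fixed size at least three is NP-complete [11]. With bounded clique sizes, however, a single edge between cliques keeps $c$ bounded away from zero. We know of no earlier bounds on the time needed for recovery as a function of $ck$.

**The cost of recovery.** The randomized Exponential Time Hypothesis (rETH) asserts that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$.

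Call $G$ a *clean $(k,c)$-instance* if:

- it has a $c$-sparse cover by $k$ cliques of equal size;
- it has no other cover by at most $k$ cliques;
- $\alpha(G)=\vartheta(G)=k$.

An algorithm *solves* the instance if, given $G$, $k$ and $c$, it outputs the cover with probability at least $1/2$. Our main result is the following lower bound.

**Result 1.** *(i) Let $c(k)\in(0,1)$ be rational, nonincreasing and computable in time $k^{O(1)}$, with $kc(k)/\log k\to\infty$. Under rETH, no randomized algorithm solves all clean $(k,c(k))$-instances in time $2^{o(kc(k))}N^{O(1)}$.*

*(ii) Fix $0<\varepsilon<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves all clean $(k,k^{-1+\varepsilon})$-instances.*

The exponent in (i) is nearly optimal, even without the promises that make an instance clean.

**Result 2.** *Let $k\le N$ and $1/k\le c\le1/4$, and put $L=\log(2ck)\cdot\log k/\log(1/c)$. A randomized algorithm, given $G$, $k$ and $c$, lists all $c$-sparse covers of $G$ with at most $k$ cliques, with probability at least $1/2$, in time*

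$$\exp\big(O(ck\,L^2)\big)\,N^{O(1)}.$$

We always have $L=O(\log^2(2ck))$, and $L=O(\log(2ck))$ if $c\le k^{-1/2}$. Thus, within the hypotheses of the two results, polynomial-time recovery is

$$\text{possible for }c=O\Big(\frac{\log k}{k(\log\log k)^2}\Big),\qquad\text{and impossible under rETH for }c=\omega\Big(\frac{\log k}{k}\Big).$$

The parameter $ck$ also has an exact, unconditional meaning. For equal sizes and large $k$, it is the number of bits that sparsity can leave undetermined.

**Result 3.** *Fix $\lambda>0$. For all sufficiently large $k$, every graph has at most $2^\lambda$ covers by $k$ cliques of equal size that are $(\lambda/k)$-sparse. The bound is attained if $\lambda$ is an integer dividing $k$.*

Finally, we place the theta function on the same scale. Exact recovery by a relaxation both finds the cover and proves that it is the unique minimum one. Two short arguments show that (P) is almost optimal for this stronger task.

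**Result 4.** *(i) If $c<1/k$, then (P) recovers every $c$-sparse cover by $k$ cliques, whatever their sizes. For $k\ge2$ this fails at $c=1/k$.*

*(ii) For each fixed $k\ge5$, it is coNP-complete to decide whether a given $1/(k-2)$-sparse cover by $k$ cliques of equal size is the only cover by at most $k$ cliques.*

Thus (2) can be replaced by $c<1/k$. Unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently checkable certificates can reach $c=1/(k-2)$, even if they need only exist when the cover is unique.

### 1.1 Proof Outline

**Step 1: Diluting a hard instance.** We take a three-dimensional matching instance of size $M$. We replace each element by an affine plane of order $q$, and each triple by $q$ disjoint cliques. This multiplies the number of cliques in a cover by $q$ and makes the sparsity $O(1/q)$. It creates no new solutions, because nonparallel lines meet. So $ck=O(M)$ however large $q$ is (Section 2).

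**Step 2: Random greedy recovery.** We repeatedly pick a random uncovered vertex and guess its clique. By (1), a wrong candidate $X$ meets planted cliques of total size at least $|X|/c$. For equal sizes, it is therefore typically eliminated within $O(ck)$ correct guesses, and the later guesses are nearly forced. For unequal sizes, we favor large candidates and group the wrong ones by the rate at which they are eliminated (Section 3).

**Step 3: Counting covers.** Among a bounded number of covers, many cliques occur in exactly the same covers. Revealing one such clique reveals all the others. With this observation, the expected number of wrong alternatives met during the whole process is at most $ck+o(1)$ (Section 4).

The random-order analysis in Steps 2 and 3 follows the approach of Paturi, Pudlák and Zane [17], Radhakrishnan [18], and Linial and Luria [13]. Result 4 is proved in Section 5.

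## 2 Hardness of recovery

### 2.1 A matching problem

A *matching instance* consists of three disjoint parts of size $M$ and a family of triples, each with one element from each part. A *perfect matching* is a subfamily that partitions the elements. We need a linear-size reduction that preserves the number of solutions. The construction uses the standard ring gadget and the idea of three copies from Dyer and Frieze [6].

**Lemma 2.1.** *Given a 3-CNF formula with $m$ clauses in which every variable occurs, one can construct in polynomial time a matching instance with $m\le M=O(m)$ and with each element in at most seven triples. Its perfect matchings are in efficiently computable bijection with the satisfying assignments.*

*Proof.* Let $\Omega$ consist of the clauses $C$ and the pairs $(x,C)$ with $x$ a variable of $C$. For each variable $x$, form the set $S_x$ of all pairs $(x,C)$. For each clause $C$ and each assignment $\beta$ of its variables that satisfies it, form

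$$S_{C,\beta}=\{C\}\cup\{(x,C):\beta(x)=0\}.$$

A partition of $\Omega$ into these sets selects one assignment $\beta_C$ for each clause. The element $(x,C)$ is covered exactly once if and only if the statements "$S_x$ is selected" and "$\beta_C(x)=1$" agree. So these partitions correspond bijectively to satisfying assignments. Each element lies in at most seven sets.

Now index the three parts by $i\in\mathbb Z_3$, and put a copy $u^i$ of each $u\in\Omega$ in part $i$. For each set $S=\{u_j:j\in\mathbb Z_d\}$ above, add new elements $w_j^i,a_j^i,b_j^i$ to parts $i,i+1,i+2$ respectively. Add the triples

$$P_j^i=\{u_j^i,a_j^i,b_j^i\},\qquad Q_j^i=\{w_j^i,a_{j+1}^i,b_j^i\},\qquad R_j=\{w_j^0,w_j^1,w_j^2\}.$$

Each new element lies in exactly two triples. Identify a triple with the indicator that it is selected. The new elements are covered exactly once if and only if

$$P_j^i=P_{j+1}^i=R_j=1-Q_j^i\quad\text{for all }i,j.$$

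These equations have two solutions. One covers all three copies of $S$, and the other covers no element of these copies. Perfect matchings therefore correspond bijectively to the partitions of $\Omega$ above. Each part has size $|\Omega|+3\sum_S|S|=O(m)$. ∎

### 2.2 Lifting to affine planes

Fix such a matching instance and a prime $q\ge37$. For each element $u$, assign distinct slopes $\sigma(u,T)\in\mathbb F_q$ to the triples $T$ containing $u$.

The graph $G_q$ has vertices $(u,x,y)$, where $u$ is an element and $x,y\in\mathbb F_q$. For each triple $T$ and each $a\in\mathbb F_q$, define the *block*

$$B(T,a)=\{(u,x,y):u\in T,\ y=\sigma(u,T)x+a\}.$$

Two distinct vertices are adjacent if they lie in a common block. Put $k=Mq$. Each block has $3q$ vertices, and $N=3qk$.

**Proposition 2.2.** *The graph $G_q$ has the following properties.*

1. *Every block is a $(5/q)$-sparse clique.*
2. *The covers by at most $k$ cliques are exactly the families $\{B(T,a):T\in\mathcal M,\ a\in\mathbb F_q\}$, where $\mathcal M$ is a perfect matching.*
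3. *There is an independent set of size $k$.*

*Proof.* Distinct blocks of the same triple are disjoint. Blocks of distinct triples $T,T'$ share $|T\cap T'|\le2$ vertices. Each vertex lies in at most seven blocks, so it has at most $14$ neighbors in any block that does not contain it. Since $14<(5/q)\cdot3q$, the first property follows.

Let $K$ be a clique with at least two vertices that is contained in no block. For each block $B$, some vertex of $K$ lies outside $B$, so $|K\cap B|\le14$. The blocks through any one vertex of $K$ cover $K$. Hence $|K|\le98<3q$.

Since $N=3qk$, a cover by at most $k$ cliques must therefore consist of blocks. These blocks partition each plane $\{u\}\times\mathbb F_q^2$ into lines. Lines of different slopes meet, so the lines used in one plane form a full parallel class. Thus for each $u$, the cover uses all $q$ blocks of one triple containing $u$, and no block of any other triple containing $u$. The triples used form a perfect matching. Conversely, every perfect matching gives a cover by $k$ blocks.

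For the third property, take the $k$ vertices $(u,0,y)$ with $u$ in the first part. Each block contains exactly one of them, so they are independent. ∎

In particular, a uniquely satisfiable formula yields a clean $(k,c)$-instance for every $c\in[5/q,1)$. The cover of this instance reveals the satisfying assignment.

### 2.3 Proof of Result 1

Unique 3-SAT is the satisfiability problem for 3-CNF formulas promised to have at most one satisfying assignment. We use three published results, in which $\nu$ denotes the number of variables.

- **Isolation [4].** If Unique 3-SAT has a randomized $O(2^{\eta\nu})$-time algorithm for every $\eta>0$, then rETH is false.
- **Sparsification [10].** For every $\eta>0$, a 3-CNF formula can be rewritten, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ 3-CNF formulas on the same variables, each with $O_\eta(\nu)$ clauses.
- **Valiant–Vazirani [20].** If Unique 3-SAT has a randomized polynomial-time algorithm, then $\mathrm{NP}=\mathrm{RP}$.

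If a formula has at most one satisfying assignment, so does each formula in its sparsification. The first two results therefore show that, under rETH, Unique 3-SAT with $m$ clauses has no randomized $2^{o(m)}$-time algorithm.

**Part (i).** Given such a formula, apply Lemma 2.1. Let $q$ be the least prime $q\ge37$ with $c(Mq)\ge5/q$. It exists because $kc(k)\to\infty$. Put $k=Mq$.

If $q=37$, then $kc(k)\le37M$. Otherwise the preceding prime $q'$ is at least $37$, and $q'>q/2$ by Bertrand's postulate. Then

$$c(k)\le c(Mq')<5/q'<10/q,$$

so $kc(k)<10M$. In both cases $kc(k)=O(m)$. Since $k\ge m$, the growth assumption gives $\log k=o(kc(k))=o(m)$. As $N\le3k^2$, we can find $q$ and construct $G_q$ in time $2^{o(m)}$.

Run the supposed recovery algorithm on $G_q$, stopping at its time bound, which is $2^{o(m)}$. Accept if it outputs a cover by $k$ cliques. By Proposition 2.2, an unsatisfiable formula is never accepted, and a uniquely satisfiable one is accepted with probability at least $1/2$. This contradicts rETH.

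**Part (ii).** Take instead the least prime $q\ge\max\{37,(5M)^{\lceil1/\varepsilon\rceil}\}$. Then $k^\varepsilon\ge5M$, so $k^{-1+\varepsilon}\ge5/q$. The reduction now takes polynomial time, and the Valiant–Vazirani theorem applies. ∎

## 3 A nearly matching algorithm

Throughout this section $1/k\le c\le1/4$ and $\lambda=ck\ge1$. Set

$$s=\Big\lceil\frac{12\ln k}{\ln(1/c)}\Big\rceil,\qquad r=\lceil s\log_2(8\lambda)\rceil.$$

Then $r=O(L)$ and $r\ge3s\ge36$. Using $2c\le\sqrt c$ for the first inequality, we have

$$(2c)^s\le k^{-6},\qquad 2(4\lambda)^s\le2^r. \tag{3}$$

Sparsity always refers to the original graph $G$.

### 3.1 Identifying a clique from a sample

Let $W\subseteq V$. A sparse clique $X$ is *visible* in $W$ if

$$|X\cap W|\ge|X|/2\quad\text{and}\quad|W|\le k^3|X|.$$

For $\mathbf u\in W^s$, let $\Gamma(\mathbf u)$ be the set of vertices of $W$ that are equal or adjacent to each entry of $\mathbf u$. Call $\mathbf u$ a *signature* of $X$ if $\mathbf u\in(X\cap W)^s$ and $|\Gamma(\mathbf u)\setminus X|<|X|/4$.

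The first two parts of the next lemma adapt the sampling argument of [2, Section 2.1].

**Lemma 3.1.** *Fix $W\subseteq V$.*

1. *If $X$ is visible in $W$, then at least half of the tuples in $(X\cap W)^s$ are signatures of $X$.*
2. *If $X\subseteq W$ has signature $\mathbf u$, then $X$ consists of the vertices of $\Gamma(\mathbf u)$ that are equal or adjacent to more than half of $\Gamma(\mathbf u)$.*
3. *The cliques visible in $W$ satisfy $\sum_X|X|^s\le2(2|W|)^s$.*

*Proof.* A vertex outside $X$ is adjacent to at most a $2c$ fraction of $X\cap W$. For uniform $\mathbf u\in(X\cap W)^s$, inequality (3) gives

$$\mathbb E|\Gamma(\mathbf u)\setminus X|\le(2c)^s|W|\le|X|/8.$$

Markov's inequality proves the first part.

In the second part, $X\subseteq\Gamma(\mathbf u)$ and $|\Gamma(\mathbf u)|<5|X|/4$. A vertex of $X$ is equal or adjacent to at least $|X|$ vertices of $\Gamma(\mathbf u)$. For any other vertex, this count is less than $c|X|+|X|/4\le|\Gamma(\mathbf u)|/2$.

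For the third part, suppose that distinct visible cliques $X,X'$ share a signature $\mathbf u$, with $|X|\le|X'|$. Since $X'\cap W\subseteq\Gamma(\mathbf u)$, inequality (1) gives

$$|X'|/2\le|X\cap X'|+|\Gamma(\mathbf u)\setminus X|<|X|/2,$$

a contradiction. So the sets of signatures are disjoint, and $\sum_X\frac12(|X|/2)^s\le|W|^s$. ∎

### 3.2 The greedy procedure

For $v\in U\subseteq V$, let

$$\mathcal F(U,v)=\{X:\ X\text{ is a sparse clique},\ v\in X\subseteq U,\ |U|\le2k^2|X|\}.$$

A *trial* starts with $U=V$ and performs at most $k$ rounds of the following steps.

1. Choose $v\in U$ uniformly.
2. Draw $\lceil2(2k^2)^s\ln(2k)\rceil$ independent uniform tuples from $U^s$. Decode each by the rule of Lemma 3.1(2), with $W=U$. Keep the distinct results that belong to $\mathcal F(U,v)$, and abort if there are none.
3. Choose one of the kept cliques $X$ with probability proportional to $|X|^r$, and delete it from $U$.

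If $U$ becomes empty, the trial stops and outputs the chosen cliques. They form a sparse cover with at most $k$ cliques.

Every $X\in\mathcal F(U,v)$ is visible in $U$. By Lemma 3.1, each tuple decodes to $X$ with probability at least $\frac12(2k^2)^{-s}$. Hence step 2 misses $X$ with probability at most $1/(2k)$.

Fix a sparse cover $\mathcal C$ with at most $k$ cliques. In the *ideal run*, each round chooses $v\in U$ uniformly and deletes the clique $Y\in\mathcal C$ containing $v$. The *cost* of that round is

$$Z_Y=\ln\Big(1+\sum_{X\in\mathcal F(U,v)\setminus\{Y\}}(|X|/|Y|)^r\Big).$$

If $Y\in\mathcal F(U,v)$, then a trial in the same state $(U,v)$ chooses $Y$ with probability at least

$$\Big(1-\frac1{2k}\Big)e^{-Z_Y}. \tag{4}$$

### 3.3 Bounding the cost of a round

Fix $Y\in\mathcal C$ and $v\in Y$, and put $n=|Y|$. For a sparse clique $X\ne Y$ containing $v$, let $\kappa(X)$ be the total size of the cliques of $\mathcal C\setminus\{Y\}$ that meet $X$. Since $X\notin\mathcal C$, inequality (1) gives

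$$\tfrac34|X|\le|X\setminus Y|\le c\,\kappa(X). \tag{5}$$

For $j\in\mathbb Z$, let $\mathcal X_j$ be the family of these cliques $X$ that satisfy

$$\kappa(X)\le2k^2|X|\quad\text{and}\quad2^jn\le c\,\kappa(X)<2^{j+1}n.$$

**Lemma 3.2.** *For every $j\in\mathbb Z$, we have $\sum_{X\in\mathcal X_j}(|X|/n)^r\le2^{(j+3)r}$.*

*Proof.* Call a clique of $\mathcal C\setminus\{Y\}$ *small* if its size is at most $2^{j+3}n$, and *large* otherwise. Let $W$ be the set of neighbors of $v$ in small cliques. By sparsity, $|W|\le\lambda2^{j+3}n$.

Let $X\in\mathcal X_j$. It meets at most $\kappa(X)/(2^{j+3}n)<1/(4c)$ large cliques. By (1), these contain at most $|X|/4$ vertices of $X$ in total. Also $|X\cap Y|\le|X|/4$. All other vertices of $X$ lie in $W$, so $|X\cap W|\ge|X|/2$. Moreover,

$$|W|\le8\lambda c\,\kappa(X)\le16c^2k^3|X|\le k^3|X|.$$

Thus $X$ is visible in $W$.

By (5), $|X|/n\le2^{j+2}$. Lemma 3.1(3) and (3) now give

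$$\sum_{X\in\mathcal X_j}(|X|/n)^r\le2^{(j+2)(r-s)}\cdot2(\lambda2^{j+4})^s=2(4\lambda)^s\,2^{(j+2)r}\le2^{(j+3)r}.\qquad∎$$

**Lemma 3.3.** *For every $Y\in\mathcal C$, we have $\mathbb EZ_Y\le13cr^2$.*

*Proof.* Give the vertices independent exponential arrival times of rate one. In each round, choose the earliest vertex of $U$. By symmetry, this generates the ideal run. The first arrival times $\tau_{Y'}$ of the cliques $Y'\in\mathcal C$ are independent and exponential, with rates $|Y'|$.

Condition on $\tau_Y=\tau$ and on the first vertex $v$ of $Y$. In the round that deletes $Y$, the set $U$ is the union of $Y$ and the cliques $Y'$ with $\tau_{Y'}>\tau$. So a sparse clique $X\ne Y$ through $v$ lies in $U$ with probability $e^{-\kappa(X)\tau}$.

If such an $X$ belongs to $\mathcal F(U,v)$, then $0<\kappa(X)\le|U|\le2k^2|X|$, so $X$ lies in some $\mathcal X_j$. Jensen's inequality, the subadditivity of $x\mapsto\ln(1+x)$, and Lemma 3.2 yield

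$$\mathbb E[Z_Y\mid\tau,v]\le\sum_{j\in\mathbb Z}\ln\big(1+2^{(j+3)r}e^{-2^jn\tau/c}\big).$$

The density of $\tau_Y$ is at most $n$. Integrating over $\tau$ and putting $i=j+3$, we obtain

$$\mathbb EZ_Y\le8c\sum_{i\in\mathbb Z}2^{-i}\,\Phi(2^{ir}),\qquad\text{where }\Phi(a)=\int_0^\infty\ln(1+ae^{-x})\,dx.$$

We always have $\Phi(a)\le a$. For $a\ge1$, the inequality $\ln(1+e^y)\le\max\{y,0\}+e^{-|y|}$ gives $\Phi(a)\le\frac12\ln^2a+2$. Use the first bound for $i\le0$ and the second for $i\ge1$. Since $\sum_{i\ge1}i^22^{-i}=6$,

$$\mathbb EZ_Y\le8c\,(2+2+3r^2\ln^22)\le13cr^2.\qquad∎$$

### 3.4 Proof of Result 2

Let $\mathcal G$ be the event that $Y\in\mathcal F(U,v)$ in every round of the ideal run. In any round, the remaining cliques of size less than $|U|/(2k^2)$ cover at most a $1/(2k)$ fraction of $U$. Hence $\mathbb P(\mathcal G)\ge1/2$.

Put $Z=\sum_{Y\in\mathcal C}Z_Y$. By Lemma 3.3 and Markov's inequality, $\mathbb P(Z>52\lambda r^2)\le1/4$. Multiply (4) over the rounds and sum over the possible sequences of chosen vertices. A trial then outputs $\mathcal C$ with probability at least

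$$\Big(1-\frac1{2k}\Big)^k\,\mathbb E[\mathbf 1_{\mathcal G}e^{-Z}]\ge\tfrac18e^{-52\lambda r^2}=:\rho.$$

This holds for every sparse cover with at most $k$ cliques, so there are at most $1/\rho$ such covers. By a union bound, $\lceil\rho^{-1}\ln(2/\rho)\rceil$ independent trials find all of them with probability at least $1/2$.

A trial takes time $k^{O(s)}N^{O(1)}$. Since $\ln k=\ln\lambda+\ln(1/c)$,

$$s\ln k=O\Big(\frac{\ln^2k}{\ln(1/c)}\Big)=O(\ln k+\ln^2\lambda).$$

The total time is therefore $\exp(O(\lambda r^2))N^{O(1)}$, and $r=O(L)$. ∎

## 4 The number of sparse covers

We now prove Result 3. Put $c=\lambda/k$, with $k$ large enough that $c<1$.

**The example.** The $q\times q$ rook's graph has the cells of a grid as vertices, two being adjacent when they share a row or a column. Its rows form a $(1/q)$-sparse cover, and so do its columns. Take $q=k/\lambda$. The disjoint union of $\lambda$ copies then has $2^\lambda$ covers of the required kind.

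**A random choice of cover.** For the upper bound, suppose that $\Sigma$ is a set of exactly $S=\lfloor2^\lambda\rfloor+1$ such covers of one graph. All their cliques have size $n=N/k$.

Visit the vertices in uniformly random order, with all covers in $\Sigma$ initially surviving. At a vertex $v$, choose uniformly among the distinct cliques through $v$ that occur in surviving covers. Discard the covers that do not contain the chosen clique. Exactly one cover survives at the end.

Fix $\mathcal C\in\Sigma$. Let $\mathcal X$ be the set of cliques that occur in some member of $\Sigma$ but not in $\mathcal C$. Let $a_v$ count the cliques of $\mathcal X$ through $v$ that occur in a member of $\Sigma$ agreeing with $\mathcal C$ at all earlier vertices. Since $1+a\le2^a$ for integers $a\ge0$, Jensen's inequality gives

$$\mathbb P(\mathcal C\text{ survives})=\mathbb E\prod_v\frac1{1+a_v}\ge2^{-\mathbb E\sum_va_v}. \tag{6}$$

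**Grouping cliques into regions.** Call two cliques of $\mathcal C$ equivalent if they belong to the same members of $\Sigma$. A *region* is the union of an equivalence class. There are at most $2^S$ regions, and they partition $V$. For $X\in\mathcal X$, let $K(X)$ be the union of the regions that meet $X$.

If a member of $\Sigma$ agrees with $\mathcal C$ at one vertex of a region, then it contains every clique of $\mathcal C$ in that region. So it cannot contain a clique of $\mathcal X$ that meets the region. Consequently $X$ contributes to $a_v$ only if $v\in X$ and $v$ is the first vertex of $K(X)$. This gives the first inequality in

$$\mathbb E\sum_va_v\le\sum_{X\in\mathcal X}\frac n{|K(X)|}\le\frac1n\sum_R\frac1{|R|}\sum_{X\in\mathcal X}|X\cap R|^2, \tag{7}$$

where $R$ ranges over the regions. The second is the Cauchy–Schwarz inequality

$$n^2=\Big(\sum_R|X\cap R|\Big)^2\le|K(X)|\sum_R\frac{|X\cap R|^2}{|R|}.$$

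**Applying sparsity.** Let $v\in R$, and let $Y$ be the clique of $\mathcal C$ containing $v$. Let $X_1,\dots,X_m$ be the members of $\mathcal X$ through $v$, so that $m<S$.

The sets $X_i\cap(R\setminus Y)$ consist of neighbors of $v$, so their union has size at most $c|R|$. By (1), each intersection $X_i\cap X_j$ with $i\ne j$, and each intersection $X_i\cap Y$, has size at most $cn$. Hence

$$\sum_{i=1}^m|X_i\cap R|\le c|R|+\binom m2cn+mcn\le c|R|+S^2cn.$$

Summing over $v\in R$ gives $\sum_{X\in\mathcal X}|X\cap R|^2\le|R|(c|R|+S^2cn)$. Substituting into (7),

$$\mathbb E\sum_va_v\le\frac1n\sum_R(c|R|+S^2cn)\le\lambda+cS^22^S.$$

Now sum (6) over $\mathcal C\in\Sigma$ to get $\log_2S\le\lambda+cS^22^S$. The number $S$ depends only on $\lambda$ and satisfies $\log_2S>\lambda$. Since $c=\lambda/k\to0$, this is a contradiction for large $k$. ∎

## 5 Recovery with a certificate

### 5.1 The theta function below $1/k$

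*Proof of Result 4(i).* Let $C_1,\dots,C_k$ be the cover, and let $u,v\in C_l$. For each $i\ne l$ in turn, choose $w_i\in C_i$ that is nonadjacent to $u$, to $v$, and to all earlier choices. This is possible because at most $k$ vertices together exclude at most $kc|C_i|<|C_i|$ options.

The vertices $w_i$ form an independent set of size $k$ with either $u$ or $v$. In particular $\vartheta(G)=k$.

Let $(k,A)$ be optimal for (P), and write $kI+A-J$ as the Gram matrix of vectors $z_x$. Then $\|z_x\|^2=k-1$, and $\langle z_x,z_y\rangle=-1$ for distinct nonadjacent $x,y$. So the vectors of any independent set of size $k$ sum to zero. It follows that

$$z_u=-\sum_{i\ne l}z_{w_i}=z_v.$$

(Mirka, Smedira and Williamson [15] use this forcing step for $(k-1)$-trees.) Thus the vectors are constant on each clique. Any two cliques contain a nonadjacent pair. The Gram matrix therefore has entries $k-1$ within cliques and $-1$ between them, which determines $A$.

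At $c=1/k$, the $k\times k$ rook's graph has two sparse covers by $k$ cliques, so (P) recovers neither. ∎

### 5.2 Hardness of certification at $1/(k-2)$

The reduction adapts the padding that Edwards [7] used for coloring dense graphs.

*Proof of Result 4(ii).* A second cover is a witness of non-uniqueness, so the problem is in coNP. For hardness, we use the NP-completeness of 3-colorability for graphs $H$ of maximum degree four [8].

Color $H$ greedily with $k\ge5$ colors. Add isolated vertices until all $k$ color classes have the same size $h\ge1$. Form a $k\times(k-2)$ array of disjoint sets of size $h$ whose first column consists of these color classes. Join two vertices if they lie in the same row, or in the same column other than the first, or in the first column while being nonadjacent in $H$.

The rows form a $1/(k-2)$-sparse cover. The first column induces the complement of $H$, and every clique lies within a row or within a column.

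If $H$ is 3-colorable, then the last $k-3$ columns and at most three cliques in the first column form a second cover.

Conversely, consider a cover by at most $k$ cliques that differs from the rows. If each row contained a member of this cover, the cover would consist of the rows. So some row contains no member, and its vertices are covered by cliques lying within columns. In particular, each of the last $k-3$ columns contains a member. At most three members remain to cover the first column, so $H$ is 3-colorable. ∎

## 6 Future directions

**The remaining gap.** We have not decided whether recovery takes polynomial time at $c=(\log k)/k$. Result 3 suggests a running time of $2^{O(ck)}N^{O(1)}$ for small $c$, but its proof needs $k$ to be doubly exponential in $ck$. No such bound holds for listing when $c$ is as large as $1/2$. Indeed, the $k!$ perfect matchings of $K_{k,k}$ are all $\frac12$-sparse covers.

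**Unequal sizes.** For $1/k\le c\le1/4$ and arbitrary clique sizes, Section 3.4 bounds the number of sparse covers by $\exp(O(ck\log^4(2ck)))$. We do not know whether the exact bound of Result 3 extends to that setting.
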